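# Regularized Sparse Plus Low Rank Decomposition: Approximation Guarantees and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Cory-Wright and Johnson formulate Sparse Plus Low Rank decomposition (SLR) with exact rank and sparsity constraints and two ridge terms, weighted by $\lambda$ and $\mu$. We ask how much tractability the ridge terms buy on arbitrary data. The answer depends on $\delta=\lambda+\mu+\lambda\mu$: unless P = NP, the best approximation ratio achievable in polynomial time is $1+\Theta(1/\delta)$, with absolute implied constants. A closed-form solution, built from one truncated SVD and one thresholding step, has ratio $1+1/\delta$ and comes with a closed-form certificate. Conversely, there is an absolute $c>0$ such that ratio $1+c/\delta$ is NP-hard for every fixed pair $(\lambda,\mu)$. When either weight vanishes, the ratio $1+1/\delta$ is exactly optimal under the Almost-Exponential Time Hypothesis. We also determine the order of the worst-case gap of the semidefinite relaxation proposed for SLR, which is far larger when the weights are unbalanced.

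**Keywords:** Sparsity; Rank; Ridge Regularization; Approximation Algorithms; Hardness of Approximation

## 1. Introduction

In *Sparse Plus Low Rank* (SLR) decomposition, a data matrix $D\in\mathbb R^{n\times n}$ is modeled as a low-rank signal $X$ plus a sparse corruption $Y$. Bertsimas, Cory-Wright and Johnson (2023), henceforth BCJ, propose the formulation

$$
\mathrm{OPT}=\inf_{X,Y}\ f(X,Y):=\|D-X-Y\|^2+\lambda\|X\|^2+\mu\|Y\|^2\quad\text{s.t.}\quad \mathrm{Rank}(X)\le k_0,\ \|Y\|_0\le k_1, \tag{1}
$$

where $\|\cdot\|$ is the Frobenius norm. They address it by alternating minimization, a semidefinite relaxation, and branch-and-bound. For a fixed sparsity pattern, they give a global convergence theorem under strong regularization and a spectral gap. They interpret it as evidence that $\lambda$ and $\mu$ partly control the difficulty of (1).

This suggests a quantitative question. *Given only $\lambda$ and $\mu$, how close to optimal can an efficient algorithm promise to be, for all $D$, $k_0$ and $k_1$?* We show that the answer is governed by

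$$\delta:=\lambda+\mu+\lambda\mu=(1+\lambda)(1+\mu)-1 .$$

Throughout, $\lambda,\mu\ge0$ and $\delta>0$, so one of the two weights may be zero.

### 1.1 Contribution and Structure

We make three contributions.

- **An algorithm.** Section 3 gives a closed-form feasible point and a closed-form lower bound whose ratio is at most $1+1/\delta$. The guarantee needs no assumption on the data and relaxes neither constraint. The worst-case ratio of BCJ's relaxation is instead $1+\Theta\big(1/(\nu+\nu^2)\big)$, where $\nu=\min(\lambda,\mu)$.
- **Hardness of matching order.** Section 4 proves that ratio $1+c/\delta$ is NP-hard for every fixed $(\lambda,\mu)$, with one absolute constant $c>0$. In particular, no fixed amount of regularization yields a polynomial-time approximation scheme unless P = NP.
- **An exact threshold.** Section 5 proves, under the Almost-Exponential Time Hypothesis, that $1+1/\delta$ is optimal when either weight is zero. It is asymptotically optimal when one weight is fixed and the other is at most $n^{-2}$.

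**Notation:** We write $\|\cdot\|_\sigma$ for the spectral norm and $\alpha(G)$ for the independence number of a graph $G$. Projections are orthogonal and logarithms are natural. Our constructions may be rectangular, since padding with zeros does not change OPT. Let $L$ be a top-$k_0$ truncated SVD of $D$, and let $S$ retain $k_1$ entries of $D$ of largest magnitude. Set

$$E_L=\|D-L\|^2,\qquad E_S=\|D-S\|^2,\qquad N=\lambda\mu\|D\|^2+\mu E_L+\lambda E_S .$$

The excess errors $d_L(X)=\|D-X\|^2-E_L$ and $d_S(Y)=\|D-Y\|^2-E_S$ are nonnegative on feasible points.

## 2. Literature Review and Formulation Properties

Section 2.1 places our results among earlier ones. Section 2.2 derives two identities that drive both the algorithm and the NP-hardness proof.

### 2.1 Literature Review

#### 2.1.1 Recovery Guarantees and Relaxations

Candès et al. (2011), Chandrasekaran et al. (2011) and Netrapalli et al. (2014) recover a planted decomposition under incoherence conditions. For general data, GoDec (Zhou and Tao, 2011) applies alternating minimization to (1) with $\lambda=\mu=0$. Lee and Zou (2014), BCJ, and Cory-Wright and Pauphilet (2026) develop convex relaxations that certify solution quality instance by instance. We know of no earlier analysis of the worst-case approximation ratio for (1).

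#### 2.1.2 Worst-Case Complexity

Weighted low-rank approximation and unregularized robust PCA are NP-hard (Gillis and Glineur, 2011; Gillis and Vavasis, 2018). The unregularized problem can also lack a minimizer, because the set of sparse plus low-rank matrices need not be closed (Tanner et al., 2019). Our reduction for small $\delta$ must therefore handle arbitrarily large $X$ and $Y$.

Ridge terms feature in the approximation algorithms of Ban et al. (2019) for weighted low-rank approximation and of Yi and Li (2026) for sparse regression. Each of these problems has only one of the two constraints in (1).

#### 2.1.3 Subexponential Reductions

Section 5 uses birthday repetition (Aaronson et al., 2014). Lemma 10 adapts the biclique-counting argument of Manurangsi (2026). Lemma 11 uses conditional entropies, in the spirit of Braverman et al. (2017) and Chao and Yu (2024).

### 2.2 Objective Function Properties

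The objective has two exact expressions in terms of the separate errors $d_L$ and $d_S$.

**Proposition 1.** *For all $X$ and $Y$,*

$$(1+\delta)\,f\Big(\frac{X}{1+\lambda},\frac{Y}{1+\mu}\Big)=N+\mu\,d_L(X)+\lambda\,d_S(Y)+\|D-X-Y\|^2, \tag{2}$$

$$\delta\,f\Big(\frac{\mu X}{\delta},\frac{\lambda Y}{\delta}\Big)=N+\mu\,d_L(X)+\lambda\,d_S(Y)-\frac{\lambda\mu}{\delta}\|X-Y\|^2. \tag{3}$$

**Proof.** For any random matrix $V$, we have $\mathbb E\|D-V\|^2=\|D-\mathbb EV\|^2+\mathbb E\|V-\mathbb EV\|^2$.

First take $V=\xi X+\zeta Y$, where $\xi,\zeta$ are independent Bernoulli variables with means $1/(1+\lambda)$ and $1/(1+\mu)$. The variance term is $\lambda\|X/(1+\lambda)\|^2+\mu\|Y/(1+\mu)\|^2$. The outcomes $X+Y,\ X,\ Y,\ 0$ have probabilities proportional to $1,\ \mu,\ \lambda,\ \lambda\mu$. This gives (2).

Next let $V$ equal $X,\ Y,\ 0$ with probabilities $\mu/\delta,\ \lambda/\delta,\ \lambda\mu/\delta$. The variance term is

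$$\lambda\|\mu X/\delta\|^2+\mu\|\lambda Y/\delta\|^2+\frac{\lambda\mu}{\delta^2}\|X-Y\|^2,$$

which gives (3). ∎

Identity (2) is an instance of the equivalence between ridge regularization and dropout (Wager et al., 2013). Identity (3) is an instance of the ambiguity decomposition of Krogh and Vedelsby (1995). What matters here is that the same constant $N$ appears in both, with coupling terms of opposite sign.

## 3. A Closed-Form Approximation

We first state the guarantee. We then relate it to alternating minimization in Section 3.1 and to BCJ's relaxation in Section 3.2.

**Theorem 2.** *The point $(\hat X,\hat Y)=(\mu L/\delta,\ \lambda S/\delta)$ is feasible for (1), and*

$$\frac{N}{1+\delta}\ \le\ \mathrm{OPT}\ \le\ f(\hat X,\hat Y)\ \le\ \frac N\delta .$$

*In particular, $f(\hat X,\hat Y)\le(1+1/\delta)\,\mathrm{OPT}$.*

**Proof.** Positive rescaling of $X$ and $Y$ preserves the feasible set, so (2) gives the lower bound. Identity (3) at $(L,S)$ gives the upper bound. ∎

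An exact SVD is unnecessary. By (3), replacing $L$ with a matrix of rank at most $k_0$ and squared error at most $(1+\varepsilon)E_L$ costs a factor of at most $1+\varepsilon$ in the guarantee.

### 3.1 Consequences for Alternating Minimization

Alternating minimization never increases $f$. If it starts at $(\hat X,\hat Y)$, every iterate therefore inherits the ratio $1+1/\delta$. Its relative gap to the lower bound $N/(1+\delta)$ is at most $1/((1+\lambda)(1+\mu))$.

The starting point matters. BCJ's default starts at zero and updates $Y$ first. Take $D=\mathrm{Diag}(1,x)$ with $\mu/(1+\mu)<x<1$, and $k_0=k_1=1$. The default assigns the first entry to $Y$ and the second to $X$, and stays there, with value $\frac{\mu}{1+\mu}+\frac{\lambda x^2}{1+\lambda}$. The opposite assignment has value $\frac{\lambda}{1+\lambda}+\frac{\mu x^2}{1+\mu}$. As $\lambda\to0$ and $x\to\mu/(1+\mu)$, the ratio of these values tends to $(1+1/\mu)^2$, the square of our guarantee.

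### 3.2 Comparison With the Semidefinite Relaxation

BCJ's relaxation of (1) is

$$
\begin{aligned}
\mathrm{SDP}=\min\quad&\|D-X-Y\|^2+\lambda\,\mathrm{tr}\,\Theta+\mu\textstyle\sum_{ij}A_{ij}\\
\text{s.t.}\quad&Y_{ij}^2\le A_{ij}Z_{ij},\quad A_{ij}\ge0,\quad 0\le Z_{ij}\le1,\quad \textstyle\sum_{ij}Z_{ij}\le k_1,\\
&0\preceq P\preceq I,\quad \mathrm{tr}\,P\le k_0,\quad \begin{pmatrix}\Theta&X\\X^\top&P\end{pmatrix}\succeq0 .
\end{aligned}
$$

Its worst case is determined by the smaller weight, as we prove in Appendix A.

**Proposition 3.** *If $\nu=\min(\lambda,\mu)>0$, then*

$$1+\frac1{4\nu(1+\nu)}\ \le\ \sup_{D\ne0,\,k_0,\,k_1}\frac{\mathrm{OPT}}{\mathrm{SDP}}\ \le\ 1+\frac1{\nu(2+\nu)} .$$

Thus the relaxation's ratio diverges when either weight tends to zero, whereas $1+1/\delta$ diverges only when both do. For example, BCJ's tuned weights at $n=100$ are $(\lambda,\mu)=(0.01,1)$. For these, the closed-form lower bound is always within a factor $1.99$ of OPT, while the relaxation can be off by a factor above $25$.

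## 4. Hardness at Every Level of Regularization

This section proves that the dependence on $\delta$ in Theorem 2 is unavoidable. Section 4.1 treats $\delta$ bounded away from zero, Section 4.2 treats small $\delta$, and Section 4.3 combines them.

We use the PCP theorem of Dinur (2007), as stated in Manurangsi (2026, Theorem 6). It maps a 3SAT formula with $M$ clauses, in polynomial time, to one with $k=O(M\,\mathrm{polylog}\,M)$ clauses in which each variable occurs a bounded number of times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the new clauses.

Form the usual graph on literal occurrences, joining two occurrences if they share a clause or are complementary. Its independence number is the largest number of simultaneously satisfiable clauses. We obtain absolute constants $\Delta\ge3$ and $\gamma>0$, and a graph $G$ of maximum degree at most $\Delta$ on $m$ vertices, with $m/3\le k\le m$, such that

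$$\alpha(G)\ge k\ \ \text{(the positive case)}\qquad\text{or}\qquad\alpha(G)\le k-\gamma m\ \ \text{(the negative case)}, \tag{4}$$

according to whether the input is satisfiable. Implied constants in this section depend only on $\Delta$ and $\gamma$.

### 4.1 Moderate and Strong Regularization

By (2), the lower bound of Theorem 2 is attained if $D$ is the sum of one of its best low-rank approximations and one of its best sparse approximations. Each is easy to find separately. We show that it is hard to break ties so that the two fit together.

**Proposition 4.** *There are a constant $\eta>0$ and a polynomial-time map from $(G,k)$ to $(D,k_0,k_1)$ with the following properties.*

1. *In the positive case, some feasible $(X,Y)$ has $D=X+Y$ and $d_L(X)=d_S(Y)=0$.*
2. *In the negative case, every feasible $(X,Y)$ satisfies*
$$\|D-X-Y\|^2+\min\{d_L(X),d_S(Y)\}\ge\eta\|D\|^2. \tag{5}$$

**Proof.** *Construction.* Let $t=4\Delta$. Create one element for each edge of $G$, and $t-\deg v\ge3\Delta$ private elements for each vertex $v$. Let $p=\Theta(m)$ be the number of elements. Let $R_v$ consist of the private elements of $v$ and the edges at $v$, so $|R_v|=t$. Define the following matrices.

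- $B\in\{0,1\}^{p\times m}$ has as its column $b_v$ the indicator of $R_v$.
- $Q\in\mathbb R^{p\times m}$ has as its column $v$ the uniform distribution on the private elements of $v$. Thus $Q^\top B=I$.
- $C\in\{0,1\}^{p\times p}$ has $C_{ij}=1$ exactly when some $R_v$ contains both $i$ and $j$.
- $\Pi$ is the projection onto the range of $B$. It is rational and has rank $m$.

Put $F=CB-tB$. If $i\in R_v$, then $F_{iv}=0$. Otherwise $0\le F_{iv}\le2$, since $i$ lies in at most two sets and each meets $R_v$ at most once. Now set

$$T=C-FQ^\top-QF^\top+Q(F^\top B)Q^\top .$$

Because $F^\top B$ is symmetric, so is $T$. Moreover $TB=CB-F=tB$, so $T\Pi=\Pi T=t\Pi$.

The three correction terms vanish on the support of $C$. Indeed, if $j$ is private to $v$ and $C_{ij}=1$, then $i\in R_v$, so $F_{iv}=0$; also $(F^\top B)_{vv}=0$. Off that support, the entries of $T$ lie in $[-4/(3\Delta),\,2t/(3\Delta)^2]\subset[-\frac12,\frac12]$. Finally, $\|T\|_\sigma=O(1)$, since $B$, $Q$ and $C$ have bounded row and column sums.

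Define

$$D=\big[\,T,\ \tfrac12(I-\Pi),\ \dots,\ \tfrac12(I-\Pi)\,\big],\qquad k_0=p-k,\qquad k_1=kt^2,$$

with $8t^2$ copies of the second block. Then $\|D\|^2=\Theta(m)$, and

$$\Pi D=[t\Pi,0],\qquad DD^\top\succeq t^2I+t^2(I-\Pi). \tag{6}$$

The $m$ smallest singular values of $D$ thus equal $t$, so $E_L=kt^2$.

We may assume $kt^2\le\|C\|_0$. This holds in the positive case, where $k$ of the blocks $R_v\times R_v$ are disjoint, so other instances can be rejected outright. The entries of $D$ equal $1$ on the support of $[C,0]$ and have magnitude at most $\frac12$ elsewhere. Hence $E_S=\|D\|^2-kt^2$, and

$$\|L\|^2=E_S,\qquad\|S\|^2=E_L. \tag{7}$$

*Positive case.* Take an independent set $\mathcal I$ of size $k$. Then $P=t^{-1}\sum_{v\in\mathcal I}b_vb_v^\top$ is a rank-$k$ projection with $P\Pi=P$. The matrix $Y=PD=[tP,0]$ consists of $kt^2$ unit entries of $D$, and $X=(I-P)D$ has rank at most $k_0$. We have $\|D-X\|^2=kt^2=E_L$ and $\|D-Y\|^2=\|D\|^2-kt^2=E_S$.

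*Negative case.* Suppose the left side of (5) is at most $\varepsilon^4m$, where $0<\varepsilon<1$. We show that $\alpha(G)\ge k-O(\varepsilon m)$, which contradicts (4) for a small constant $\varepsilon$. Write $U\approx U'$ when $\|U-U'\|=O(\varepsilon\sqrt m)$.

*Step 1: both excess errors are small.* Suppose $d_L(X)\le\varepsilon^4m$. Since $\langle D,X\rangle\le\|L\|\|X\|$, we have $d_L(X)\ge(\|X\|-\|L\|)^2$. Therefore

$$\|D-Y\|\le\|X\|+\varepsilon^2\sqrt m\le\|L\|+2\varepsilon^2\sqrt m,$$

and (7) gives $d_S(Y)=O(\varepsilon^2m)$. The other case is symmetric, using $\langle D,Y\rangle\le\|S\|\|Y\|$. Thus both excess errors are $O(\varepsilon^2m)$.

*Step 2: $Y$ is nearly binary.* Since $Y$ has at most $k_1$ nonzero entries,

$$d_S(Y)\ge\sum_{Y_{ij}\ne0}\big[(1-D_{ij}^2)+(D_{ij}-Y_{ij})^2\big].$$

Off the support of $[C,0]$ we have $D_{ij}^2\le1-D_{ij}^2$. Hence $Y\approx[H,0]$ for a binary matrix $H$ with $H\le C$ entrywise.

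*Step 3: $H/t$ is nearly a projection.* Choose a rank-$k$ projection $P$ with $PX=0$. By (6),

$$d_L(X)=\|PD\|^2-kt^2+\|D-X-PD\|^2\ \ge\ t^2\|P(I-\Pi)\|^2+\|D-X-PD\|^2 .$$

So $P\approx P\Pi\approx\Pi P\Pi$, and $Y\approx D-X\approx PD\approx P\Pi D=[tP\Pi,0]$. It follows that $H\approx tP\approx t\Pi P\Pi$.

*Step 4: decoding.* The linear map $U\mapsto BQ^\top UQB^\top$ has norm $O(1)$ and fixes $\Pi P\Pi$. Since $H\le C$, we have $Q^\top HQ=\mathrm{Diag}(z)$ for some $z\in[0,1]^m$. Therefore

$$B\,\mathrm{Diag}(z)B^\top\approx H\approx tP. \tag{8}$$

Taking traces and using Cauchy–Schwarz gives $\sum_vz_v\ge k-O(\varepsilon m)$.

The diagonal of the left side of (8) equals $z_v$ at each private element of $v$, and $z_u+z_v$ at the edge $uv$. The diagonal of $H$ is binary. Let $\mathcal I=\{v:z_v>2/3\}$. For $v\notin\mathcal I$ we have $z_v\le2\,\mathrm{dist}(z_v,\{0,1\})$, so $\sum_{v\notin\mathcal I}z_v=O(\varepsilon m)$. Hence $|\mathcal I|\ge k-O(\varepsilon m)$.

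Each edge inside $\mathcal I$ causes a diagonal error above $1/3$ in (8), so there are $O(\varepsilon^2m)$ such edges. Deleting one endpoint of each leaves an independent set of size $k-O(\varepsilon m)$. ∎

### 4.2 Weak Regularization

For small $\delta$, identity (2) puts little weight on the excess errors. We then need negative instances that are far from every sparse plus low-rank matrix.

A *dissociation set* in a graph is a vertex set that induces a subgraph of maximum degree at most one. Appendix B proves the following lemma.

**Lemma 5.** *From $(G,k)$ one can compute in polynomial time a bipartite graph $G'$, a perfect matching of $G'$ with $n=O(m)$ edges, and an integer $r\le n$. Each vertex meets at most $2\Delta+1$ edges outside the matching. In the positive case, $G'$ has an induced matching with $r$ edges. In the negative case, every dissociation set has at most $2(r-\gamma m)$ vertices.*

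**Proposition 6.** *There are a constant $\eta>0$ and a polynomial-time map from $(G,k)$ to $(D,k_0,k_1)$, with $D\in\mathbb Q^{n\times n}$ and $\|D\|_\sigma\le1$, with the following properties.*

1. *In the positive case, $D=X+Y$ for a feasible pair with $\|X\|^2,\|Y\|^2\le4n$.*
2. *In the negative case, $\|D-X-Y\|^2\ge\eta n$ for every feasible pair.*

**Proof.** Order the biadjacency matrix of $G'$ so that the perfect matching is its diagonal. Replace each diagonal entry by $2\Delta+2$, and call the result $K$. The off-diagonal part has spectral norm at most $2\Delta+1$, so the singular values of $K$ lie in $[1,\beta]$, where $\beta=4\Delta+3$. Set

$$D=K^{-1},\qquad k_0=n-r,\qquad k_1=r .$$

*Positive case.* Let the induced matching pair each column $i\in\mathcal I$ with a row $j(i)$. Set $Y_{i,j(i)}=1/K_{j(i),i}$, with all other entries zero. For $i\in\mathcal I$, the coordinate vector $e_i$ satisfies $YKe_i=e_i$, and so $(D-Y)Ke_i=0$. Thus $X=D-Y$ has rank at most $n-r$. Also $\|Y\|_\sigma\le1$ and $\|X\|_\sigma\le2$.

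*Negative case.* Let $(X,Y)$ be feasible, and put $\omega=\beta^2\|D-X-Y\|^2$. Choose a rank-$r$ projection $P$ with $XKP=0$. Then

$$\|P-YKP\|^2=\|(D-X-Y)KP\|^2\le\omega .$$

Let $\mathcal I$ index the nonzero rows of $Y$, and let $J$ be the coordinate projection onto $\mathcal I$. The rows outside $\mathcal I$ give $\sum_{i\notin\mathcal I}P_{ii}\le\omega$. Hence $r\ge|\mathcal I|\ge\sum_{i\in\mathcal I}P_{ii}\ge r-\omega$, and

$$\|P-J\|^2\le2\omega,\qquad\|J-YKP\|^2\le6\omega,\qquad\|KP-KJ\|^2\le2\beta^2\omega .$$

Put $\tau=1/(4\beta)$. We discard indices from $\mathcal I$ in three rounds.

First discard those whose row of $Y$ has at least two nonzero entries. There are at most $r-|\mathcal I|\le\omega$ of them. For each remaining $i$, let $j(i)$ be the column of its single nonzero entry, and let $w^i$ be row $j(i)$ of $KP$.

Next discard the $O(\omega)$ indices whose row of $J-YKP$ has norm above $\tau$. For each remaining $i$, a multiple of $w^i$ lies within $\tau$ of $e_i$. Hence $w^i\ne0$ and

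$$\sum_{l\ne i}(w^i_l)^2\le\tau^2\|w^i\|^2 .$$

One nonzero vector cannot satisfy this for two different indices, so $i\mapsto j(i)$ is injective.

Finally, discard each $i$ for which row $j(i)$ of $KP-KJ$ has norm above $\tau$. By injectivity, this removes $O(\omega)$ indices.

For distinct survivors $i$ and $l$,

$$|K_{j(i),l}|\le|w^i_l|+\tau\le\tau\beta+\tau<1 .$$

As $K$ is integral, $K_{j(i),l}=0$. The surviving columns $i$ and rows $j(i)$ therefore form a dissociation set of size at least $2(r-O(\omega))$. Lemma 5 gives $\omega=\Omega(m)=\Omega(n)$. ∎

### 4.3 The Uniform Lower Bound

**Theorem 7.** *There is an absolute constant $c>0$ such that, for all fixed rational $\lambda,\mu\ge0$ with $\delta>0$, approximating OPT within a factor $1+c/\delta$ is NP-hard.*

**Proof.** Take $\eta\le1$ valid in both Propositions 4 and 6.

If $\delta\le\eta/8$, use Proposition 6. Then $\mathrm{OPT}\le4\delta n$ in the positive case and $\mathrm{OPT}\ge\eta n$ in the negative case. The ratio of these thresholds is $\eta/(4\delta)\ge1+\eta/(8\delta)$.

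If $\delta>\eta/8$, then $\max(\lambda,\mu)\ge\eta/24$. Use Proposition 4, where $N$ is an explicit positive rational. By (2), $(1+\delta)\mathrm{OPT}=N$ in the positive case, and

$$(1+\delta)\,\mathrm{OPT}\ge N+\frac{\eta^2}{24}\|D\|^2$$

in the negative case. Since $N\le\delta\|D\|^2$, the ratio is at least $1+\eta^2/(24\delta)$. Thus $c=\eta^2/25$ works in both ranges. ∎

Proposition 6 also covers $\lambda=\mu=0$. It shows that the GoDec objective is NP-hard to minimize even within additive error $c\|D\|^2$.

## 5. The Exact Threshold for a Single Ridge Term

When $\mu=0$, the point in Theorem 2 ignores the low-rank component altogether. When $\lambda=0$, it ignores the sparse component. Sections 5.1 and 5.2 show that each choice is optimal in the worst case.

We assume the Almost-Exponential Time Hypothesis (Almost-ETH) of Manurangsi (2026), in the clause form given by his Lemma 4.

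**Hypothesis 8.** *For every constant $\varepsilon>0$, 3SAT with $M$ clauses cannot be decided in time $O(2^{M^{1-\varepsilon}})$.*

**Theorem 9.** *Assume Almost-ETH. Let $\xi(n)\in[0,n^{-2}]$ be rational and computable in time polynomial in $n$, for instance $\xi=0$.*

*(a) For fixed rational $\lambda>0$ and $\mu=\xi(n)$, no polynomial-time algorithm approximates OPT within a constant factor below $1+1/\lambda$. This holds even for binary $D$ and $k_0=1$.*

*(b) For fixed rational $\mu>0$ and $\lambda=\xi(n)$, no polynomial-time algorithm approximates OPT within a constant factor below $1+1/\mu$.*

Consequently, no polynomial-time algorithm that takes $\lambda,\mu>0$ as input can guarantee $1+c/\delta$ for a constant $c<1$.

Both reductions start from (4) and run in time $2^{O(m^{4/5}\log m)}$. Since $m=O(M\,\mathrm{polylog}\,M)$, separating their two cases in polynomial time would contradict Hypothesis 8. We take $m$ sufficiently large. If a budget $k_0$ or $k_1$ defined below is negative, the instance cannot be positive, and we reject it.

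### 5.1 Regularizing Only the Low-Rank Matrix

Set $q=1/\lceil m^{1/5}\rceil$, $\ell=\lfloor(k+1)q\rfloor$ and $\ell'=\lfloor(m-k+1)q\rfloor$. Index the rows of $D$ by the independent $\ell$-sets of $G$, and its columns by all $\ell'$-sets of vertices. An entry is $1$ if the two sets are disjoint, and $0$ otherwise. Put

$$s=\binom k\ell\binom{m-k}{\ell'},\qquad k_0=1,\qquad k_1=\|D\|_0-s .$$

The *density* of a binary matrix is the fraction of its entries equal to $1$. Appendix C proves the next lemma.

**Lemma 10.** *Fix $\theta\in(0,1)$. In the negative case, for large $m$, no submatrix of $D$ has both density at least $\theta$ and at least $\theta s$ ones.*

**Proof of Theorem 9(a).** In the positive case, take an independent $k$-set. The rows inside it and the columns disjoint from it form an all-ones block with $s$ entries. Let $U$ be the indicator matrix of this block. Then

$$\mathrm{OPT}\le f\Big(\frac U{1+\lambda},\,D-U\Big)=\frac{\lambda s}{1+\lambda}+\mu k_1\le\frac{\lambda s}{1+\lambda}+1 .$$

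In the negative case, fix $0<\varepsilon<\min(1,\lambda)$ and a feasible $(X,Y)$. Obtain $H$ from $D$ by zeroing the support of $Y$. It has $h\ge s$ ones. We claim that $\|H\|_\sigma^2\le\varepsilon h$.

For each $(i,j)$ with $H_{ij}=1$, consider the submatrix of $H$ with rows $\{i':H_{i'j}=1\}$ and columns $\{j':H_{ij'}=1\}$. Let it have $a_{ij}$ entries, of which $c_{ij}$ are ones. If the claim fails, then

$$\sum_{H_{ij}=1}c_{ij}=\mathrm{tr}\big((HH^\top)^2\big)\ge\varepsilon^2h^2,\qquad\text{while}\qquad\sum_{H_{ij}=1}a_{ij}\le h^2 .$$

So $c_{ij}\ge\frac{\varepsilon^2}2(h+a_{ij})$ for some $(i,j)$. Since $H\le D$, this contradicts Lemma 10 with $\theta=\varepsilon^2/2$.

Because $X$ has rank at most one, $\langle H,X\rangle\le\|H\|_\sigma\|X\|$. Therefore

$$f(X,Y)\ge\sum_{H_{ij}=1}(1-X_{ij})^2+\lambda\|X\|^2\ge h-2\|H\|_\sigma\|X\|+\lambda\|X\|^2\ge\Big(1-\frac\varepsilon\lambda\Big)s .$$

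Since $s\to\infty$ and $\varepsilon$ is arbitrary, the gap between the two cases approaches $1+1/\lambda$. ∎

### 5.2 Regularizing Only the Sparse Matrix

Now set $\ell=\lceil m^{3/4}\rceil$, $\kappa=\binom k{2\ell}$ and $r=\binom k\ell$. Let $\mathcal E$ be the family of independent $2\ell$-sets of $G$, and let $\mathcal J$ be the family of all $\ell$-sets of vertices. For $\mathcal Z\subseteq\mathcal J$ and $e\in\mathcal E$, let $\phi_{\mathcal Z}(e)$ be the fraction of the $\ell$-subsets of $e$ that belong to $\mathcal Z$. Appendix D proves the next lemma.

**Lemma 11.** *Fix $\theta\in(0,1)$. In the negative case, for large $m$, if $|\mathcal Z|\le r/\theta$, then fewer than $\theta\kappa$ sets $e\in\mathcal E$ have $\phi_{\mathcal Z}(e)\ge\theta$.*

**Proof of Theorem 9(b).** *Construction.* Take $W\in\{\pm1\}^{d\times|\mathcal E|}$ such that a uniformly random row has four-wise independent, unbiased coordinates. Such a matrix can be built in time polynomial in $|\mathcal E|$ (Alon et al., 1986). Then $W^\top W=dI$, so $\|W\Gamma W^\top\|^2=d^2\|\Gamma\|^2$ for every $\Gamma$.

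For independent random rows $x$ and $y$, four-wise independence gives

$$\mathbb E(x^\top\Gamma y)^4\le3\,\mathbb E\|\Gamma y\|^4\le9\|\Gamma\|^4 .$$

By Cauchy–Schwarz, every set $\Omega$ of at most $\theta d^2$ positions therefore satisfies

$$\sum_{(a,b)\in\Omega}(W\Gamma W^\top)_{ab}^2\le3\sqrt\theta\,\|W\Gamma W^\top\|^2. \tag{9}$$

For $j\in\mathcal J$, let $\Lambda_j$ be the coordinate projection onto $\{e\in\mathcal E:j\subset e\}$. Let $D$ be the horizontal concatenation of the blocks $W\Lambda_jW^\top$, and put

$$k_0=|\mathcal E|-\kappa,\qquad k_1=rd^2,\qquad s=d^2\binom{2\ell}{\ell}.$$

*Positive case.* Let $\mathcal I$ be an independent $k$-set, and let $\Gamma$ be the coordinate projection onto its $\kappa$ subsets of size $2\ell$. Let $U$ have blocks $W\Gamma\Lambda_jW^\top$. Only the $r$ blocks with $j\subset\mathcal I$ are nonzero, and $\|U\|^2=\kappa s$. The matrix $D-U$ has rank at most $k_0$ and squared norm at most $|\mathcal E|s\le ns$. Hence

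$$\mathrm{OPT}\le f\Big(D-U,\,\frac U{1+\mu}\Big)\le\Big(\frac{\mu\kappa}{1+\mu}+1\Big)s .$$

*Negative case.* Let $(X,Y)$ be feasible. Choose a rank-$\kappa$ projection $\Gamma$ with $\Gamma W^\top X=0$. Then $P=W\Gamma W^\top/d$ is a projection with $PX=0$. Block $j$ of $PD$ is $W\Gamma\Lambda_jW^\top$, and its squared norm is $d^2\sum_{e\supset j}\Gamma_{ee}$. Thus $\|PD\|^2=\kappa s$, and

$$f(X,Y)\ge\|PD\|^2-2\langle PD,Y\rangle+\mu\|Y\|^2\ge\kappa s-\frac1\mu\sum_{Y_{ab}\ne0}(PD)_{ab}^2 .$$

Fix $\theta\in(0,1)$, and let $\mathcal Z$ index the blocks in which $Y$ has more than $\theta d^2$ nonzero entries. Then $|\mathcal Z|\le r/\theta$. By (9), the blocks outside $\mathcal Z$ contribute at most $3\sqrt\theta\,\kappa s$ to the last sum. The blocks in $\mathcal Z$ contribute at most

$$s\sum_e\Gamma_{ee}\,\phi_{\mathcal Z}(e)\le2\theta\kappa s,$$

by Lemma 11 together with $0\le\Gamma_{ee}\le1$ and $\mathrm{tr}\,\Gamma=\kappa$. Therefore

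$$\mathrm{OPT}\ge\Big(1-\frac{5\sqrt\theta}\mu\Big)\kappa s .$$

Since $\kappa\to\infty$ and $\theta$ is arbitrary, the gap approaches $1+1/\mu$. ∎

## 6. Conclusion

Unless P = NP, the best polynomial-time approximation ratio for (1) exceeds one by $\Theta\big(1/(\lambda+\mu+\lambda\mu)\big)$. Either ridge term alone gives a constant ratio, and no fixed weights give an approximation scheme. A closed-form point attains the optimal order. Under Almost-ETH, it attains the optimal ratio when one weight vanishes. We have not determined the exact threshold when both weights are fixed and positive: there, Theorems 2 and 7 differ by an absolute constant factor in the excess over one.

## Appendix A. Proof of Proposition 3

*Lower bound.* Let $D=I_2$ and $x=1/(1+2\nu)$. If $\nu=\lambda$, take $(k_0,k_1)=(1,0)$ and $(X,P,\Theta)=(xI,\frac12I,2x^2I)$. Otherwise take $(k_0,k_1)=(0,1)$ and $(Y,Z,A)=(xI,\frac12I,2x^2I)$. Set the other variables to zero. In both cases,

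$$\mathrm{SDP}\le\frac{4\nu}{1+2\nu},\qquad\mathrm{OPT}=\frac{1+2\nu}{1+\nu},$$

which gives the bound. This is consistent with BCJ's hidden-convexity theorem for the low-rank subproblem. That theorem lifts the whole term $(1+\lambda)\|X\|^2$, whereas the relaxation of (1) lifts only $\lambda\|X\|^2$.

*Upper bound.* We follow the classical proof of Kantorovich's inequality. Normalize $\|D\|=1$, and put $z=1+\|L\|^2/\lambda+\|S\|^2/\mu$ and $\theta=1/z$. Every feasible point of the relaxation satisfies

$$
\begin{aligned}
\|D-X-Y\|^2&\ge2\theta\langle D,D-X-Y\rangle-\theta^2,\\
\lambda\,\mathrm{tr}\,\Theta&\ge2\theta\langle D,X\rangle-\theta^2\,\mathrm{tr}(DPD^\top)/\lambda,\\
\mu A_{ij}&\ge2\theta D_{ij}Y_{ij}-\theta^2D_{ij}^2Z_{ij}/\mu .
\end{aligned}
$$

The second line comes from conjugating the semidefinite block by $[I,\,-\theta D/\lambda]$ and taking the trace. The third is the AM–GM inequality. Since $\mathrm{tr}(DPD^\top)\le\|L\|^2$ and $\sum_{ij}D_{ij}^2Z_{ij}\le\|S\|^2$, summing gives $\mathrm{SDP}\ge2\theta-\theta^2z=1/z$.

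Let $u=1+1/\lambda+1/\mu\le1+2/\nu$. Theorem 2 gives $\mathrm{OPT}\le N/\delta=(u+1-z)/u$. Hence

$$\frac{\mathrm{OPT}}{\mathrm{SDP}}\le\frac{z(u+1-z)}u\le\frac{(u+1)^2}{4u}\le1+\frac1{\nu(2+\nu)} .\qquad∎$$

## Appendix B. Proof of Lemma 5

Say that a graph has *value* $a$ if it has an induced matching with $a$ edges and no dissociation set with more than $2a$ vertices. We build $G'$ in three steps. The second is a standard subdivision argument (see Boliac et al., 2004).

*Doubling.* Obtain $G_1$ by replacing each vertex of $G$ with two adjacent copies, and joining all copies of adjacent vertices. Its maximum degree is at most $2\Delta+1$. An independent set of $G$ gives an induced matching of the same size. A dissociation set contains an independent set of at least half its size, and $\alpha(G_1)=\alpha(G)$. Thus $G_1$ has value $\alpha(G)$.

*Subdivision.* Obtain the bipartite graph $G_2$ by replacing each edge $uv$ of $G_1$ with a path $u,x,y,z,v$. We show that the value rises by $|E(G_1)|$.

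Start from an induced matching of $G_1$. Replace each matched edge $uv$ by $ux$ and $zv$. Every other edge has an uncovered endpoint, say $v$, and there we add $yz$. The result is an induced matching with $|E(G_1)|$ more edges.

Conversely, a dissociation set $\mathcal W$ of $G_2$ contains at most two inner vertices of each path. For each path with both ends and at most one inner vertex in $\mathcal W$, remove one end from $\mathcal W\cap V(G_1)$. The remaining set $\mathcal W_1$ satisfies $|\mathcal W|\le|\mathcal W_1|+2|E(G_1)|$. If $u,v\in\mathcal W_1$ are adjacent in $G_1$, their path has two inner vertices in $\mathcal W$, and these must be $x$ and $z$. Since $u$ has at most one neighbor in $\mathcal W$, the set $\mathcal W_1$ is a dissociation set of $G_1$.

*Pendant paths.* Obtain $G'$ by attaching a new path $w,w_1,w_2,w_3$ at every vertex $w$ of $G_2$. All edges $w_2w_3$ can be added to an induced matching of $G_2$, and a dissociation set contains at most two of $w_1,w_2,w_3$. The value therefore rises by $|V(G_2)|$. The edges $ww_1$ and $w_2w_3$ form a perfect matching with $n=2|V(G_2)|$ edges.

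The lemma follows with $r=k+|E(G_1)|+|V(G_2)|\le n$. ∎

## Appendix C. Proof of Lemma 10

For a vertex set $\mathcal A$, let $b(\mathcal A)$ count the pairs consisting of an independent $\ell$-subset of $\mathcal A$ and an $\ell'$-subset of its complement. We first show that

$$b(\mathcal A)\le s\exp\big(-\Omega(m^{3/5})\big)\quad\text{for all }\mathcal A. \tag{10}$$

Let $\mathcal R$ contain each vertex independently with probability $q$, and put $\pi=q^{\ell+\ell'}(1-q)^{m-\ell-\ell'}$. The integers $\ell$ and $\ell'$ are modes of $\mathrm{Bin}(k,q)$ and $\mathrm{Bin}(m-k,q)$. Hence

$$s\pi\ge(m+1)^{-2},\qquad b(\mathcal A)\,\pi\le\Pr[\mathcal R\cap\mathcal A\text{ is an independent }\ell\text{-set}].$$

If $|\mathcal A|\le k-\gamma m/2$, then $\ell$ exceeds $\mathbb E|\mathcal R\cap\mathcal A|$ by at least $\gamma qm/2-1$. Hoeffding's inequality bounds the probability by $\exp(-\Omega(q^2m))$.

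Otherwise, a maximal matching inside $\mathcal A$ has at least $\gamma m/4$ edges, because the unmatched vertices are independent. The probability is then at most $(1-q^2)^{\gamma m/4}$. Since $q^2m=\Theta(m^{3/5})$, (10) follows.

Let $t=\lceil\sqrt m\rceil$. Count the ordered choices of $t$ rows and $t$ columns of $D$, with repetition, for which all $t^2$ entries equal $1$. Grouping them by the union $\mathcal A$ of the row sets bounds the count by $2^m\max_{\mathcal A}b(\mathcal A)^t$.

By two applications of Jensen's inequality, a submatrix with density at least $\theta$ and at least $\theta s$ entries contains at least $\theta^{t^2}(\theta s)^t$ such choices. Taking $t$-th roots gives

$$\theta^{t+1}\le2^{m/t}\exp\big(-\Omega(m^{3/5})\big),$$

which is false for large $m$. ∎

## Appendix D. Proof of Lemma 11

Suppose that $\mathcal F=\{e\in\mathcal E:\phi_{\mathcal Z}(e)\ge\theta\}$ has at least $\theta\kappa$ members. Choose $e\in\mathcal F$ uniformly, order it uniformly as $z_1,\dots,z_{2\ell}$, and let $j=\{z_1,\dots,z_\ell\}$. We derive incompatible bounds on the Shannon entropy $\mathsf H(j)$.

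*Lower bound.* Let $h_i=\mathsf H(z_i\mid z_{<i})$. Given $z_{<i}$, the variables $z_i$ and $z_{i+1}$ have the same law $p$. So $h_i-h_{i+1}$ is their conditional mutual information.

Motzkin and Straus (1965) proved that two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/\alpha(G)$. But $z_i$ and $z_{i+1}$ are never equal or adjacent. Their joint law thus has relative entropy at least $-\log(1-1/\alpha(G))$ with respect to $p\otimes p$. It follows that $h_i-h_{i+1}\ge1/\alpha(G)$.

Put $g_i=h_i-\log(k-i+1)$. Once $2\ell\le\gamma m/2$, every $i<2\ell$ satisfies

$$g_i-g_{i+1}\ge\frac1{k-\gamma m}-\frac1{k-\gamma m/2}\ge\frac\gamma{2m}.$$

Given $e$, and likewise given $j$, its ordering is uniform. The chain rule therefore gives

$$\sum_{i\le2\ell}g_i=\log\frac{|\mathcal F|}\kappa\ge\log\theta,\qquad\sum_{i\le\ell}g_i=\mathsf H(j)-\log r .$$

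Consequently,

$$2\big(\mathsf H(j)-\log r\big)=\sum_{i\le2\ell}g_i+\sum_{i\le\ell}(g_i-g_{i+\ell})\ge\log\theta+\frac{\gamma\ell^2}{2m}=\Omega(\sqrt m). \tag{11}$$

*Upper bound.* Let $\rho=\min_{j'\in\mathcal Z}|j\setminus j'|$. Exchanging one element of $j$ changes $\rho$ by at most one. Condition on $e$ and reveal $z_1,\dots,z_\ell$ in turn. Completions for two possible values of $z_i$ can be coupled by transposing those values, which changes $j$ by at most one exchange. The Doob martingale of $\rho$ thus has increments of magnitude at most one, and $\mathrm{Var}(\rho\mid e)\le\ell$.

Since $\Pr[\rho=0\mid e]\ge\theta$, we get $\mathbb E[\rho\mid e]\le\sqrt{\ell/\theta}$. The set $j$ is determined by a nearest member of $\mathcal Z$, the integer $\rho$, and a list of $2\rho$ vertices. Hence

$$\mathsf H(j)\le\log\frac r\theta+\log(\ell+1)+2\sqrt{\ell/\theta}\,\log m=\log r+O(m^{3/8}\log m).$$

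This contradicts (11) for large $m$. ∎
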